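\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.25in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionU}{Assumption U}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{p}}

\title{A Short Proof of the Weak Instrument Limit\\ for Tests of Firm Conduct}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
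\maketitle

\begin{abstract}
\noindent
Diagnosing weak instruments in tests of firm conduct relies on the joint limit
distribution of the Rivers--Vuong (RV) statistic and an effective $F$-statistic,
derived by Duarte, Magnolfi, S{\o}lvsten, and Sullivan (2024). We give a simpler proof
of their result. We keep their setting of iid data and homoskedastic errors, and state
the uniformity in the moment conditions that a drifting sequence requires. In terms of
the studentized sum and difference of the two models' moments, both statistics have
their limiting form in every sample, with estimated variances in place of true ones.
The result then follows from a central limit theorem, a law of large numbers, and the
spherical symmetry of the normal distribution. We neither expand the weight matrix nor
rotate the data, and we also obtain the limit of the signed RV statistic.
\end{abstract}

\section{Introduction}\label{sec:intro}

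Researchers who must choose between two models of firm conduct often compare how well
each satisfies the instrument-based restriction of \citet{bh14}. The test of
\citet{rv02} (RV) formalizes this comparison. Its normal approximation fails, however,
when the instruments can barely tell either model from the truth.

\citet*{dmss24}, henceforth DMSS, describe this failure using the asymptotics of
\citet{ss97}. Their main result, Proposition~4, gives the joint limit of the RV
statistic and an effective $F$-statistic.\footnote{References to results and proofs in
DMSS follow the December 2023 version of arXiv:2301.06720.} For any given number of
instruments, the limit depends on only three scalars. This is what allows them to
tabulate critical values in the manner of \citet{sy05}. The proof first linearizes the
weighted moments, using a power series for a matrix square root. It then transforms
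the moments by a product of five block matrices, and matches the transformed moments
to the two statistics through four matrix identities.

In this paper, we prove all parts of that proposition without the linearization and
without the block matrices. We maintain the assumptions of DMSS, including iid sampling
and homoskedasticity, and spell out the sense in which their moment conditions must
hold uniformly in the sample size. Some such uniformity is implicit in the original
proof, and we show by example that the result fails without it.

Three observations shorten the argument. First, the limit formulas come from finite
sample identities. The difference in fit is the inner product of the sum and the
difference of the two models' moments, and $F$ is a multiple of a Wald form, which can
be evaluated in any coordinates. Second, under weak instruments the sample moments are
themselves of order $n^{-1/2}$, so consistency is all we need from the weight matrix.
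Third, the reduction to three scalars is a fact about the limit distribution and
requires no transformation of the data. The limit depends on two independent normal
vectors only through their lengths, so it suffices to match the lengths of two means.

The closest earlier work is the proof in DMSS, which is the only one we know. The result
and its parameters are theirs, and standardized sums and differences and orthogonal
invariance both enter their block matrices. Our contribution is to show that the exact
identities make the rest of that construction unnecessary.

We also draw on work on Wald statistics for singular hypotheses. With one instrument,
our formula for the RV statistic has the product form of \citet{s82} and \citet{g93}.
\citet{dx16} treat quadratic hypotheses with centered normal limits by changing
coordinates, and their Lemma~3.2 gives the square of the RV limit in the central case.
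Quadratic forms in normal variables also describe degenerate model selection tests in
\citet{v89}, \citet{hp11}, and \citet{s15}. Recently, \citet{v26} and \citet{dy26}
study an inner product hypothesis that arises in inference on the two-stage least
squares estimand. The former expresses the limit of a likelihood ratio statistic through
two independent non-central $\chi^2$ variables, as we do for RV.

Section~\ref{sec:env} sets out the environment and assumptions.
Section~\ref{sec:stats} defines the statistics and gives the finite sample identities.
Section~\ref{sec:weak} states the limit and compares the two proofs, and
Section~\ref{sec:conc} offers closing remarks. Appendix~\ref{app:proofs} contains
complete proofs, which use no result from DMSS.

\section{Testing Environment}\label{sec:env}

We adopt the environment and notation of DMSS. For each observation $i=1,\dots,n$, the
data are a price $\bs p_i$, cost shifters $\w_i$, instruments
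$\bs z_i\in\mathbb R^{d_z}$, and the markups $\bs\Delta_{1i}$ and $\bs\Delta_{2i}$
implied by two candidate models. Dropping the index $i$ denotes stacking over the
sample. Prices satisfy
\[
 \bs p=\bs\Delta_0+\w\tau+\omega_0,\qquad E[\w_i\omega_{0i}]=0,
\]
where the true markups $\bs\Delta_0$ and the cost shocks $\omega_0$ are unobserved.
Assumptions~\ref{as:1}--\ref{as:4} below are those of DMSS, with the same numbering.

\begin{assumption}\label{as:1}
The instruments satisfy $E[\bs z_i\omega_{0i}]=0$.
\end{assumption}

\begin{assumption}\label{as:2}
The vectors $(\bs\Delta_{0i},\bs\Delta_{1i},\bs\Delta_{2i},\bs z_i',\w_i',\omega_{0i})$
are iid with finite fourth moments, $E[(\bs\Delta_{1i}-\bs\Delta_{2i})^2]>0$, and
$(\bs z_i',\w_i')'$ has a positive definite second moment matrix.
\end{assumption}

Given a variable $\bs y$, let $y=\bs y-\w E[\w'\w]^{-1}E[\w'\bs y]$ and
$\hat y=\bs y-\w(\w'\w)^{-1}\w'\bs y$ be its population and sample residuals on the cost
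shifters. Put $W=E[z_iz_i']^{-1}$ and $\Gamma_m=WE[z_i\Delta_{mi}]$. Model
$m\in\{1,2\}$ implies the cost shock $u_m=p-\Delta_m$, whose projection on the
instruments is
\begin{equation}\label{eq:proj}
 u_m=z\pi_m+e_m,\qquad \pi_m=Wg_m,\qquad g_m=E[z_iu_{mi}].
\end{equation}
The error $e_{mi}$ is orthogonal to both $z_i$ and $\w_i$. Because
$p=\Delta_0+\omega_0$, Assumption~\ref{as:1} gives $\pi_m=\Gamma_0-\Gamma_m$. The next
two assumptions say that the errors are homoskedastic and that the instruments are weak
for testing.

\begin{assumption}\label{as:3}
For a positive definite $2\times2$ matrix $\Sigma=(\sigma_{\ell k})$, we have
$E[e_{\ell i}e_{ki}z_iz_i']=\sigma_{\ell k}E[z_iz_i']$ for $\ell,k\in\{1,2\}$. We write
$\sigma_m^2$ for $\sigma_{mm}$.
\end{assumption}

\begin{assumption}\label{as:4}
There are fixed vectors $q_1$ and $q_2$ with $\Gamma_0-\Gamma_m=q_m/\sqrt n$.
\end{assumption}

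Assumption~\ref{as:4} lets the distribution of an observation change with $n$. Like
DMSS, we hold $W$ and $\Sigma$ fixed along this sequence. DMSS apply limit theorems
along the sequence without saying how Assumption~\ref{as:2} extends to it. We make the
extension explicit.

\begin{assumptionU}
The fourth moments in Assumption~\ref{as:2} and the matrix $E[\w_i\w_i']^{-1}$ are
bounded in $n$, and $x_i=(z_i'e_{1i},z_i'e_{2i})'$ satisfies the Lindeberg condition
\begin{equation}\label{eq:lind}
 E\big[\norm{x_i}^2\,1\{\norm{x_i}>\varepsilon\sqrt n\}\big]\to0
 \quad\text{for every }\varepsilon>0.
\end{equation}
\end{assumptionU}

\noindent
The two bounds keep the projection coefficients on $\w_i$ bounded, so $z_i$ and $e_{mi}$
have bounded fourth moments as well. Condition~\eqref{eq:lind} is then automatic when
the models drift while the distribution of $z_i$ stays fixed.\footnote{The event $A_n$
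in \eqref{eq:lind} has vanishing probability, and
$E[\norm{z_i}^2e_{mi}^21_{A_n}]^2\le E[\norm{z_i}^41_{A_n}]\,E[e_{mi}^4]$. Uniform
integrability of $\norm{z_i}^4$ is therefore enough.} In general, by Feller's converse
to the Lindeberg theorem, it is necessary for the normal limit of the moments on which
the original proof relies. The following example shows that it cannot be dropped.

\medskip
\noindent\emph{Example 1:} Let $d_z=1$, $\w_i=1$, and
$\bs p_i=\bs\Delta_{0i}=\omega_{0i}=0$. Draw independently a Bernoulli variable $D_i$
with mean $1/n$ and three fair signs $r_{0i},r_{1i},r_{2i}$. Set
$\bs\Delta_{mi}=n^{1/4}D_ir_{mi}$ and $\bs z_i=r_{0i}\{n^{1/4}D_i+c_n(1-D_i)\}$, where
$c_n^2=1/(1+n^{-1/2})$. Assumptions~\ref{as:1}--\ref{as:4} hold with $W=1$,
$\Sigma=I_2$, and $q_1=q_2=0$, and all fourth moments are at most two. Yet with
probability tending to $\exp(-1)$, every markup in the sample is zero, and both
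statistics defined below equal $0/0$.

\section{Formulation of the Test Statistics}\label{sec:stats}

We first recall the statistics as DMSS define them, model by model. We then rewrite them
using the sum and the difference of the two models.

\subsection{Definition of the Statistics}

\noindent\textbf{RV Statistic:} The lack of fit of model $m$ is $Q_m=g_m'Wg_m$, and the
RV null is $H_0^\RV:Q_1=Q_2$. Let $\hat u_m=\hat p-\hat\Delta_m$,
$\hat g_m=\hat z'\hat u_m/n$, $\hat W=n(\hat z'\hat z)^{-1}$, and
$\hat Q_m=\hat g_m'\hat W\hat g_m$. With the shorthand
$h_m=\sqrt n\,\hat W^{1/2}\hat g_m$, the statistic is
\begin{equation}\label{eq:T}
 T^\RV=\frac{\sqrt n(\hat Q_1-\hat Q_2)}{\hat\sigma_\RV},\qquad
 n\hat\sigma_\RV^2=4\big[h_1'\hat V^\RV_{11}h_1+h_2'\hat V^\RV_{22}h_2
 -2h_1'\hat V^\RV_{12}h_2\big],
\end{equation}
where $\hat V^\RV_{\ell k}=n^{-1}\sum_i\hat\psi_{\ell i}\hat\psi_{ki}'$ and
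\[
 \hat\psi_{mi}=\hat W^{1/2}(\hat z_i\hat u_{mi}-\hat g_m)
 -\tfrac12\hat W^{3/4}(\hat z_i\hat z_i'-\hat W^{-1})\hat W^{3/4}\hat g_m .
\]

\noindent\textbf{Effective $F$-Statistic:} The \citet{ar49} (AR) null for model $m$ is
$H^\AR_{0,m}:\pi_m=0$. Let
$\hat\phi_{mi}=\hat W\hat z_i(\hat u_{mi}-\hat z_i'\hat W\hat g_m)$ and
$\hat V^\AR_{\ell k}=n^{-1}\sum_i\hat\phi_{\ell i}\hat\phi_{ki}'$. The estimator
$\hat\Sigma$ has entries
$\hat\sigma_{\ell k}=\operatorname{trace}(\hat V^\AR_{\ell k}\hat W^{-1})/d_z$, with
$\hat\sigma_m^2=\hat\sigma_{mm}$. The diagnostic is a scaled statistic for the two AR
nulls jointly:
\begin{equation}\label{eq:F}
 F=\frac{1-\hat\rho^2}{2d_z}\,
 \frac{\hat\sigma_2^2\norm{h_1}^2+\hat\sigma_1^2\norm{h_2}^2-2\hat\sigma_{12}h_1'h_2}
 {\hat\sigma_1^2\hat\sigma_2^2-\hat\sigma_{12}^2},\qquad
 \hat\rho^2=\frac{(\hat\sigma_1^2-\hat\sigma_2^2)^2}
 {(\hat\sigma_1^2+\hat\sigma_2^2)^2-4\hat\sigma_{12}^2}.
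\end{equation}

\subsection{Sums and Differences of the Two Models}

Define $u_\pm=u_1\pm u_2$ and $\hat u_\pm=\hat u_1\pm\hat u_2$, and let the indices
$m,\ell,k$ in the definitions above also take the values $-$ and $+$. By linearity,
$h_\pm=h_1\pm h_2$, and likewise for $e$, $\pi$, $q$, $\hat\psi$, and $\hat\phi$. By
bilinearity,
\[
 \sigma_\pm^2=\sigma_1^2+\sigma_2^2\pm2\sigma_{12},\qquad
 \sigma_{-+}=\sigma_{+-}=\sigma_1^2-\sigma_2^2,
\]
and likewise for the estimates. We studentize by setting
\[
 X_\pm=\frac{h_\pm}{\hat\sigma_\pm},\qquad
 \hat R_{\ell k}=\frac{\hat V^\RV_{\ell k}}{\hat\sigma_\ell\hat\sigma_k},\qquad
 \hat\rho=\frac{\hat\sigma_{-+}}{\hat\sigma_-\hat\sigma_+}.
\]
The square of $\hat\rho$ is the $\hat\rho^2$ of Equation~\eqref{eq:F}. With one
instrument, $X_\pm$ is the robust $t$-statistic from regressing $\hat u_\pm$ on
$\hat z$.

\begin{lemma}\label{lem:exact}
In every sample for which $T^\RV$ and $F$ are defined,
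\begin{align*}
 T^\RV&=\frac{X_-'X_+}
 {\big(X_-'\hat R_{++}X_-+X_+'\hat R_{--}X_++2X_-'\hat R_{+-}X_+\big)^{1/2}},\\
 F&=\frac{\norm{X_-}^2+\norm{X_+}^2-2\hat\rho\,X_-'X_+}{2d_z}.
\end{align*}
\end{lemma}

The lemma uses none of the assumptions. It shows that $T^\RV$ is a delta-method
$t$-ratio for an inner product. It also shows the role of the factor $1-\hat\rho^2$ in
$F$, which cancels the determinant of a $2\times2$ correlation matrix.

\section{Effect of Weak Instruments on the Statistics}\label{sec:weak}

\subsection{The Joint Limit Distribution}

It remains to take limits of the ingredients of Lemma~\ref{lem:exact}. Their population
counterparts are
\[
 \nu_\pm=\frac{W^{-1/2}q_\pm}{\sigma_\pm},\qquad
 \rho=\frac{\sigma_{-+}}{\sigma_-\sigma_+},\qquad
 R=\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix}\otimes I_{d_z}.
\]
Since $\Sigma$ is positive definite, $\sigma_\pm>0$ and $\abs\rho<1$.

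\begin{lemma}\label{lem:limit}
Under Assumptions \ref{as:1}--\ref{as:4} and U, $\hat\rho\pto\rho$,
\[
 \begin{bmatrix}\hat R_{--}&\hat R_{-+}\\ \hat R_{+-}&\hat R_{++}\end{bmatrix}\pto R,
 \qquad\text{and}\qquad
 \begin{pmatrix}X_-\\X_+\end{pmatrix}\dto\begin{pmatrix}Y_-\\Y_+\end{pmatrix}
 \sim N\!\left(\begin{pmatrix}\nu_-\\ \nu_+\end{pmatrix},R\right).
\]
\end{lemma}

The mean of this limit has $2d_z$ entries, but the statistics are sensitive to just two
functions of them:
\begin{equation}\label{eq:mu}
 \mu_\pm=\tfrac12\big(\norm{\nu_++\nu_-}\pm\norm{\nu_+-\nu_-}\big).
\end{equation}
We label the models so that $Q_1\ge Q_2$. This labeling does not depend on $n$, because
$nQ_m=q_m'W^{-1}q_m$. It loses no generality, since exchanging the labels reverses the
sign of $T^\RV$ and leaves $F$, $\hat\rho^2$, and the hypotheses in the proposition
unchanged. Let $\mathbf e_1=(1,0,\dots,0)'\in\mathbb R^{d_z}$.

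\begin{proposition}[DMSS, Proposition 4]\label{prop:main}
Let $(\Psi_-',\Psi_+')'\sim N\big((\mu_-\mathbf e_1',\mu_+\mathbf e_1')',R\big)$. Under
Assumptions \ref{as:1}--\ref{as:4} and U, $\hat\rho^2\pto\rho^2$ and:
\begin{itemize}
\item[(i)] with or without the absolute values,
\[
 \begin{pmatrix}\abs{T^\RV}\\F\end{pmatrix}\dto
 \begin{pmatrix}
 \abs{\Psi_-'\Psi_+}\big/
 \big(\norm{\Psi_-}^2+\norm{\Psi_+}^2+2\rho\Psi_-'\Psi_+\big)^{1/2}\\[3pt]
 \big(\norm{\Psi_-}^2+\norm{\Psi_+}^2-2\rho\Psi_-'\Psi_+\big)\big/(2d_z)
 \end{pmatrix};
\]
\item[(ii)] $\mu_-=0$ is equivalent to $H_0^\RV$;
\item[(iii)] $\mu_+=0$ is equivalent to $H^\AR_{0,1}$ and $H^\AR_{0,2}$ both holding;
\item[(iv)] $0\le\mu_-\le\mu_+$.
\end{itemize}
\end{proposition}

The parameters coincide with those of DMSS, whose auxiliary vectors $\mu_1$ and $\mu_2$
are $(\nu_-\pm\nu_+)/2$ in our notation. The version without absolute values adds the
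direction in which the test rejects. The proof also yields a form of the limit that can
be simulated with two scalar draws for any number of instruments. Write
$\chi^2_{d}(\lambda)$ for the $\chi^2$ distribution with $d$ degrees of freedom and
non-centrality $\lambda$.

\begin{corollary}\label{cor:chi}
Let $K_+$ and $K_-$ be independent with
$K_\pm\sim\chi^2_{d_z}\big((\mu_+\pm\mu_-)^2/(2\pm2\rho)\big)$. Under Assumptions
\ref{as:1}--\ref{as:4} and U,
\[
 (T^\RV,F)\dto\left(
 \frac{(1+\rho)K_+-(1-\rho)K_-}{2\big((1+\rho)^2K_++(1-\rho)^2K_-\big)^{1/2}},\
 \frac{(1-\rho^2)(K_++K_-)}{2d_z}\right).
\]
\end{corollary}

\subsection{Comparison with the Original Proof}

\noindent\textbf{The Weight Matrix:} DMSS start from their Lemma~A.1, which derives an
influence function for $\hat W^{1/2}\hat g_m$ from a binomial series for $\hat W^{1/2}$
and then bounds the error in estimating it. That lemma also serves their results for
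strong instruments, which we do not revisit. Under Assumption~\ref{as:4}, the error in
$\hat W^{1/2}$ multiplies a vector of order $n^{-1/2}$ and can be ignored.
Lemma~\ref{lem:limit} therefore uses only $\hat W\pto W$, and one argument covers both
variance estimators.

\medskip
\noindent\textbf{The Change of Coordinates:} DMSS next build a function of the data that
converges to $(\Psi_-',\Psi_+')'$ itself. This requires a $2d_z\times2d_z$ matrix $A$
with five factors, which involve two orthogonal matrices and an index for the worse
fitting model. To recover the statistics, they evaluate $A(\Sigma\otimes I_{d_z})A'$,
$A'A$, $A'RA$, and $A'R^{-1}A$. We need no sample analog of $\Psi_\pm$, so $A$ and these
four calculations disappear. Lemma~\ref{lem:exact} supplies the functional form, and
$\Psi_\pm$ enter only through an equality in distribution.

\section{Conclusion}\label{sec:conc}

The weak instrument limit of DMSS has a short explanation. Its functional form comes
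from identities that hold in every sample. It has only three parameters because, under
homoskedasticity, the limit is a function of two independent non-central $\chi^2$
variables. The limit distribution is unchanged by our argument, and so are the critical
values that DMSS derive from it.

\appendix
\section{Proofs}\label{app:proofs}

We use two standard limit theorems. For each $n$, let $x_1,\dots,x_n$ be iid with mean
zero and a fixed variance $\Omega$, and let them satisfy \eqref{eq:lind}. Then
\begin{equation}\label{eq:LF}
 n^{-1/2}\textstyle\sum_ix_i\dto N(0,\Omega)
 \qquad\text{and}\qquad n^{-1}\sum_ix_ix_i'\pto\Omega .
\end{equation}
The first is the Lindeberg--Feller theorem \citep[Proposition~2.27]{vdv98}. For the
second, fix $\varepsilon>0$. The terms with $\norm{x_i}>\varepsilon\sqrt n$ contribute
$o(1)$ in $L^1$, while the contribution of the other terms to any entry has variance at
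most $\varepsilon^2\operatorname{trace}(\Omega)$.

\begin{proof}[Proof of Lemma \ref{lem:exact}]
We have $n(\hat Q_1-\hat Q_2)=\norm{h_1}^2-\norm{h_2}^2=h_-'h_+$ and, by \eqref{eq:T},
\[
 n\hat\sigma^2_\RV
 =\frac1n\sum_i\big(2h_1'\hat\psi_{1i}-2h_2'\hat\psi_{2i}\big)^2
 =\frac1n\sum_i\big(h_-'\hat\psi_{+i}+h_+'\hat\psi_{-i}\big)^2 .
\]
Expanding the last square and dividing the numerator and denominator of $T^\RV$ by
$\hat\sigma_-\hat\sigma_+$ gives the first formula.

By \eqref{eq:F}, $2d_zF=(1-\hat\rho^2)\sum_{j=1}^{d_z}v_j'\hat\Sigma^{-1}v_j$, where
$v_j=(h_{1j},h_{2j})'$ collects the $j$-th entries of $h_1$ and $h_2$. For invertible
$L$, each term is unchanged when $(v_j,\hat\Sigma)$ is replaced by
$(Lv_j,L\hat\Sigma L')$. Take
$L(a,b)'=\big((a-b)/\hat\sigma_-,(a+b)/\hat\sigma_+\big)'$. Then
$Lv_j=(X_{-j},X_{+j})'$ and
$L\hat\Sigma L'=\big[\begin{smallmatrix}1&\hat\rho\\ \hat\rho&1\end{smallmatrix}\big]$,
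whose inverse is
$(1-\hat\rho^2)^{-1}
\big[\begin{smallmatrix}1&-\hat\rho\\ -\hat\rho&1\end{smallmatrix}\big]$.
This gives the second formula.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Let $\ell,k,m\in\{-,+\}$. The vectors $\xi_{mi}=W^{1/2}z_ie_{mi}$ have mean zero and
$E[\xi_{\ell i}\xi_{ki}']=\sigma_{\ell k}I_{d_z}$. They are fixed linear functions of the
$x_i$ in Assumption~U, so \eqref{eq:LF} applies to them jointly.

\smallskip
\noindent\textbf{Step (1)} \emph{Moments.} The vector
$\zeta_i=(z_i',\w_i',e_{1i},e_{2i})'$ has bounded fourth moments, so
$n^{-1}\sum_i\zeta_i\zeta_i'=E[\zeta_i\zeta_i']+O_p(n^{-1/2})$ by Chebyshev's
inequality. Since $\w_i$ is orthogonal to $z_i$ and $e_{mi}$, and $E[\w_i\w_i']^{-1}$ is
bounded, the coefficients $B=(\w'\w)^{-1}\w'z$ and $b_m=(\w'\w)^{-1}\w'e_m$ are
$O_p(n^{-1/2})$. Taking sample residuals of $z$ and of \eqref{eq:proj} gives
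\begin{equation}\label{eq:res}
 \hat z=z-\w B,\qquad \hat u_m=\hat zq_m/\sqrt n+e_m-\w b_m .
\end{equation}
Hence $\hat W\pto W$. Using $\hat z'\w=0$ and $\w'e_m/\sqrt n=O_p(1)$,
\[
 h_m=\hat W^{-1/2}q_m+\hat W^{1/2}\frac{z'e_m-B'\w'e_m}{\sqrt n}
 =W^{-1/2}q_m+\frac1{\sqrt n}\sum_i\xi_{mi}+o_p(1).
\]
By \eqref{eq:LF}, $(h_-/\sigma_-,h_+/\sigma_+)\dto(Y_-,Y_+)$. In particular,
$\hat g_m\pto0$.

\smallskip
\noindent\textbf{Step (2)} \emph{Variances.} Substitute \eqref{eq:res} into
$\hat\psi_{mi}$ and $\hat W^{-1/2}\hat\phi_{mi}$. As $\hat W\pto W$ while $B$, $b_m$,
$q_m/\sqrt n$, and $\hat g_m$ are $o_p(1)$, each of these vectors equals $\xi_{mi}$ plus
a polynomial in $\zeta_i$ of degree at most two, with coefficients that are $o_p(1)$ and
common to all $i$. Their outer products thus differ from $\xi_{\ell i}\xi_{ki}'$ by such
a polynomial of degree at most four. By Markov's inequality, every monomial in $\zeta_i$
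of degree at most four has sample mean $O_p(1)$. Therefore both $\hat V^\RV_{\ell k}$
and $\hat W^{-1/2}\hat V^\AR_{\ell k}\hat W^{-1/2}$ equal
\[
 \frac1n\sum_i\xi_{\ell i}\xi_{ki}'+o_p(1)\pto\sigma_{\ell k}I_{d_z}.
\]
Taking traces gives $\hat\sigma_{\ell k}\pto\sigma_{\ell k}$, and Slutsky's theorem
completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main} and Corollary \ref{cor:chi}]
Let $S=\norm{Y_-}^2+\norm{Y_+}^2$ and $P=Y_-'Y_+$. Since $\abs\rho<1$ and
$S+2\rho P\ge(1-\abs\rho)S>0$ almost surely, the denominators of both statistics are
positive with probability tending to one. Lemmas~\ref{lem:exact} and~\ref{lem:limit} and
the continuous mapping theorem give $\hat\rho^2\pto\rho^2$ and
\begin{equation}\label{eq:SP}
 (T^\RV,F)\dto\left(\frac{P}{(S+2\rho P)^{1/2}},\ \frac{S-2\rho P}{2d_z}\right).
\end{equation}
The jointly normal vectors $Y_++Y_-$ and $Y_+-Y_-$ are uncorrelated, hence independent,
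and have variances $2(1\pm\rho)I_{d_z}$. Thus
\begin{equation}\label{eq:K}
 S\pm2P=\norm{Y_+\pm Y_-}^2=2(1\pm\rho)K_\pm,\qquad
 K_\pm\sim\chi^2_{d_z}\!\left(\frac{\norm{\nu_+\pm\nu_-}^2}{2(1\pm\rho)}\right),
\end{equation}
with $K_+$ and $K_-$ independent. So the law of $(S,P)$ depends on $(\nu_-,\nu_+)$ only
through the two lengths $\norm{\nu_+\pm\nu_-}$, which equal $\mu_+\pm\mu_-$ by
\eqref{eq:mu}. The means $(\mu_-\mathbf e_1,\mu_+\mathbf e_1)$ produce the same two
lengths. We may therefore replace $Y_\pm$ by $\Psi_\pm$ in \eqref{eq:SP}, which proves
$(i)$. Solving \eqref{eq:K} for $(S,P)$ and substituting into \eqref{eq:SP} proves the
corollary.

For the remaining parts, observe that
\[
 \norm{\nu_++\nu_-}^2-\norm{\nu_+-\nu_-}^2=4\nu_-'\nu_+
 =\frac{4n(Q_1-Q_2)}{\sigma_-\sigma_+}\ge0 .
\]
Together with \eqref{eq:mu}, this gives $(ii)$ and $(iv)$. Finally, $\mu_+=0$ exactly
when $\nu_-=\nu_+=0$, that is, when $\pi_1=\pi_2=0$. This is $(iii)$.
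\end{proof}

\end{document}
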